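\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite, amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\mX}{\mathbb{X}}
\newcommand{\mK}{\mathbb{K}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mW}{\mathbb{W}}
\newcommand{\mB}{\mathbb{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\left\| #1 \right\|}

\begin{document}
\title{Derandomization of Feedback Laws for Nondegenerate Discrete-Time Nonlinear Systems: Perron--Frobenius Approximation and Exact Convex Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
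Stochastic feedback laws make controller synthesis for $x^+=f(x,u)$ convex, but their means need not stabilize, and classical purification returns only measurable laws. It is proven here that the randomness can be replaced by oscillation in the state variable. Suppose that $f$ is $C^1$, $\mathrm{D}_xf$ is invertible, $\mathrm{D}_uf$ has full column rank, and the inputs range over a convex body. Consider a weakly continuous stochastic law that transports continuous weights to continuous densities. Then there are \emph{Lipschitz, piecewise affine, deterministic} laws whose Perron--Frobenius operators, applied to any compactly supported continuous weight, converge to that of the stochastic law \emph{in the supremum norm}.
Two infinite-horizon results follow. First, the continuous Lyapunov densities that strictly certify some Lipschitz law on a compact region form a convex set, described exactly by linear inequalities. If every state can be steered out of the region, these inequalities are feasible for any finite list of cost budgets that an almost surely exiting policy meets strictly. Second, if the stochastic loop mixes densities on a compact trapping region, almost every deterministic trajectory reproduces its stationary kernel mean embedding to a prescribed accuracy. Neither input affinity nor full actuation is needed. No bound on the feedback gain is claimed.
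\end{abstract}

\section{Introduction}
Much of the appeal of Koopman and Perron--Frobenius operators lies in the prospect of designing, by convex optimization, a controller for a nonlinear system
\begin{equation}\label{eq:system}
x^+=f(x,u),\qquad x\in\mR^n,\quad u\in\mU\subset\mR^m .
\end{equation}
In discrete time the input stands in the way, since $h(f(x,u))$ is generally nonlinear in $u$ even when $f$ is affine in $u$. Morris, Ye, and Tang \cite{morris} get around this by optimizing over conditional distributions $\mu(\mathrm{d}u|x)$, in which the Lyapunov inequality is linear. A deterministic controller must then be recovered. Picking one good input at each state generally gives a discontinuous law. The algorithm of \cite{morris} returns the mean of $\mu(\cdot|x)$ instead.

The mean is the right choice for continuous-time input-affine systems \cite{artstein}, but it can fail for \eqref{eq:system}. Identify $\mR^2$ with $\mathbb{C}$, and take
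$$f(x,u)=x/2+e^u-1,\qquad \mU=[-1,1]\times[-7,7],\qquad \mu(\cdot|x)=(1-w(x))\delta_0+w(x)\delta_{2\pi i},$$
where the continuous weight $w$ is $0$ near the origin and $1/2$ near $-4$. Under $\mu$, we have $x^+=x/2$ surely. Under its mean, $x^+=x/2-2$ near $-4$, which is a spurious attracting equilibrium. Whether the stochastic relaxation describes anything that a continuous controller can do is therefore a real question. It has three aspects.

\paragraph{Elimination of randomness}
Purification theorems \cite{dww,feinberg,dufour} match finitely many expected costs of a randomized policy by a measurable deterministic one. It is also classical that Markov operators can be approximated by measurable point maps \cite{brown,iwanik}, and that piecewise linear maps can imitate finite Markov chains \cite{kalman}. A controller faces further restrictions. It should be continuous, and the successor of $x$ must lie in $f(x,\mU)$, which is only a curve when $m=1$. Moreover, a stability certificate is an inequality at every state, so finitely many integrals do not preserve it.

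\paragraph{Convexity of the synthesis problem}
For continuous-time input-affine systems, the joint search for a Lyapunov density and a controller is convex \cite{rantzer,prajna}. The recent Koopman synthesis of Tang \cite{tang} concerns the same class. Density certificates also exist in discrete time \cite{karabacak}. The associated linear programs, however, are posed over occupation measures or finite partitions \cite{vaidya,raghunathan,gaitsgory}, and do not return a continuous law certified on the original state space. General discrete-time stabilization theorems likewise allow discontinuous feedback \cite{kellett,hanba}. In \cite{morris}, direct optimization over deterministic laws is considered out of reach, and optimal control through stochastic mixtures is left open.

\paragraph{Long-run statistics}
Stochastic feedback can steer a discrete-time system to a target distribution \cite{biswal}, and \cite{morris} proposes to describe such distributions by kernel mean embeddings. An approximation that is accurate only in $L^1$ says little about long deterministic trajectories, since an attractor of tiny volume may eventually absorb almost all of them.

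\medskip
This paper answers all three under rank conditions on $\mathrm{D}_xf$ and $\mathrm{D}_uf$ (Assumption~\ref{as:main}). Theorem~\ref{th:main} shows that Lipschitz deterministic laws reproduce, \emph{uniformly in the state}, the densities generated by any regular stochastic law. Theorems~\ref{th:convex} and~\ref{th:complete} deduce that a convex program describes the strict continuous certificates of Lipschitz laws on a compact region exactly, and that it loses nothing in cost under a reachability hypothesis. Theorem~\ref{th:ergodic} treats long-run statistics under a mixing hypothesis. To our knowledge, neither the uniform approximation nor the resulting convexity has been established before. The construction borrows the idea of corrugation from convex integration \cite{gromov} and the idea of vertex-by-vertex perturbation from Thurston's jiggling lemma \cite{thurston}.\footnote{We take $f$ as known. The bilinear kernel model of \cite{morris} is not used in the proofs.}

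\section{Preliminaries}\label{sec:prelim}

\subsection{Feedback Laws and Perron--Frobenius Operators}
The following assumption is in force throughout.
\begin{assumption}\label{as:main}
The set $\Omega\subset\mR^n$ is open, $\mU\subset\mR^m$ is compact and convex with nonempty interior, $1\le m\le n$, and $f$ is $C^1$ near $\Omega\times\mU$. On $\Omega\times\mU$, the matrix $A=\mathrm{D}_xf$ is invertible and $B=\mathrm{D}_uf$ has rank $m$.
\end{assumption}

We write $E=A^{-1}B$. Open balls are denoted by $\mB(x,r)$, compactly supported continuous functions by $C_c$, and the essential supremum norm by $\norm{\cdot}_\infty$. The sawtooth $z(t)=\operatorname{dist}(t,2\mZ)\in[0,1]$ acts on vectors componentwise.

\begin{definition}
A \emph{stochastic law} is a weakly continuous map $x\mapsto\mu(\cdot|x)$ from $\Omega$ to the probability measures on $\mU$. For a bounded Borel weight $g$ with compact support in $\Omega\times\mU$, the measure $P_\mu g$ on $\mR^n$ is defined by
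\begin{equation}\label{eq:PF}
\int h\dd(P_\mu g)=\iint h(f(x,u))\,g(x,u)\,\mu(\mathrm{d}u|x)\dd x,\qquad h\in C(\mR^n),
\end{equation}
and is identified with its density when it has one. The law is \emph{regular} if $P_\mu g$ has a continuous density for every $g\in C_c(\Omega\times\mU)$.
\end{definition}

On weights that depend on $x$ only, $P_\mu$ is the closed-loop Perron--Frobenius operator. Its adjoint is the Koopman operator $K_\mu h=\int h(f(\cdot,u))\mu(\mathrm{d}u|\cdot)$. A continuous map $\alpha$ into $\mU$ is regarded as the law $\delta_{\alpha(x)}$. By a \emph{piecewise affine law} we mean a continuous map $\mR^n\to\mU$ that is affine on each simplex of a locally finite triangulation and constant outside a bounded set. Such a law is Lipschitz.

Laws with a continuous conditional density $p(x,u)$ are regular, by Lemma~\ref{lem:fiber} below. By a change of variables, so are finite mixtures $\sum_jw_j(x)\delta_{u_j(x)}$ with continuous weights and atoms, provided each $x\mapsto f(x,u_j(x))$ is a local $C^1$ diffeomorphism. This always holds for constant atoms.

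To allow state-dependent input constraints, we fix a relatively open set $\mW\subset\Omega\times\mU$ whose sections $\{u:(x,u)\in\mW\}$ are nonempty and convex. The choice $\mW=\Omega\times\mU$ is permitted. A law is \emph{admissible} if the support of $\mu(\mathrm{d}u|x)\dd x$ in $\Omega\times\mU$ lies in $\mW$. A partition of unity yields an admissible law with a continuous conditional density, which we denote by $p_0$. We abbreviate the measure $\rho(x)\mu(\mathrm{d}u|x)\dd x$ as $\rho\mu$.

\subsection{Charts and Fiber Measures}
At each point of $\Omega\times\mU$, some projection $\Pi$ onto $m$ of the $n$ coordinates satisfies $\det(\Pi E)\ne0$. The maps
$$\Phi(x,u)=(f(x,u),u),\qquad \Theta(x,u)=(f(x,u),\Pi x)$$
have absolute Jacobians $|\det A|$ and $J=|\det A\det(\Pi E)|$, respectively. A \emph{chart} is a product $O\times V$ of open balls, with $\overline O\subset\Omega$, on which both are bi-Lipschitz $C^1$ diffeomorphisms. Every point of $\Omega\times\mU$ lies in a chart.

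For $y\in\mR^n$, define a measure $\lambda_y$ on the fiber $f^{-1}(y)$, and an operator $T$, by
$$Tg(y)=\int g\dd\lambda_y=\int_{\mU}\ \sum_{x\in\Omega:\,f(x,u)=y}\frac{g(x,u)}{|\det A(x,u)|}\dd u .$$
Then $Tg$ is the density of the image of $g\dd x\dd u$ under $f$. A law with conditional density $p$ therefore propagates densities by the bilinear rule $\rho^+=T(\rho p)$. If $g$ vanishes outside a chart, then for every $y$,
\begin{equation}\label{eq:chart}
Tg(y)=\int\frac{g}{|\det A|}\circ\Phi^{-1}(y,u)\dd u=\int\frac{g}{J}\circ\Theta^{-1}(y,w)\dd w,
\end{equation}
where the integrands are zero wherever undefined. The second equality is the substitution $w=\Pi x$ along the fiber, on which $\partial w/\partial u=-\Pi E$.

\begin{lemma}\label{lem:fiber}
The operator $T$ maps $C_c(\Omega\times\mU)$ into $C_c(\mR^n)$. For each compact $\mK\subset\Omega$, there are $C,r_0>0$ such that for all $y$:
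(i) if $|g(x,u)|\le\one_{\mK}(x)b(u)$, then $|Tg(y)|\le C\int_\mU b\dd u$;
(ii) if $x\in\mK$ and $r\le r_0$, then $\lambda_y(\mB(x,r)\times\mU)\le Cr^m$;
(iii) if in addition $y\in f(x,\mU)$, then $\lambda_y(\mB(x,r)\times\mU)\ge r^m/C$.
\end{lemma}
\begin{proof}
Take a compact neighborhood $\mK'\subset\Omega$ of $\mK$, and cover $\mK'\times\mU$ by finitely many compact subsets of charts. Continuity and (i) follow from the first integral in \eqref{eq:chart} and a partition of unity. Part (ii) follows from the second integral. For (iii), let $y=f(x,u)$. There is a uniform $c>0$ such that $\Phi^{-1}(y,u')$ is defined and has its state component in $\mB(x,r)$ whenever $|u'-u|<cr$. Since $\mU$ is a convex body, it contains a fixed fraction of this ball of inputs.
\end{proof}

\subsection{Smoothing of Stochastic Laws}
We need a mollification that controls the densities of both $x$ and $x^+$. Fix continuous probability densities $\phi$ and $\psi$, compactly supported in the unit ball of $\mR^n$ and in $\operatorname{int}\mU$, respectively. Put $\phi_s=s^{-n}\phi(\cdot/s)$.

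\begin{lemma}\label{lem:smooth}
Let $\mu$ be a stochastic law and $0\le\rho\in C_c(\Omega)$. For small $s>0$, there are functions $0\le\nu_s\in C_c(\Omega\times\mU)$, supported within distance $O(s)$ of $\supp(\rho\mu)$, with the following properties as $s\to0$:
(i) $\rho_s:=\int_\mU\nu_s\dd u\to\rho$ uniformly;
(ii) $T\nu_s=\phi_s*P_\mu\rho$;
(iii) for each continuous $g$, $|T(g\nu_s)-\phi_s*P_\mu(g\rho)|\le o(1)\,\phi_s*P_\mu\rho$.
\end{lemma}
\begin{proof}
There is $r_0>0$ such that, uniformly over $x\in\supp\rho$ and $u'\in\mU$, the map $f(\cdot,u')$ is bi-Lipschitz on $\mB(x,r_0)$ and its image contains a ball of fixed radius about $f(x,u')$. Give $(x,u)$ the measure $\rho\mu$, and give $a$ and $\omega$ the independent densities $\phi$ and $\psi$. Define $(x',u')$ by
$$u'=(1-s)u+s\omega,\qquad f(x',u')=f(x,u)+sa,\qquad x'\in\mB(x,r_0).$$
For small $s$, this point exists, is unique, and is within $O(s)$ of $(x,u)$. Its density is
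$$\nu_s(x',u')=|\det A(x',u')|\iint_{|x-x'|<r_0}\phi_s\big(f(x',u')-f(x,u)\big)\,s^{-m}\psi\Big(\frac{u'-(1-s)u}{s}\Big)\dd(\rho\mu)(x,u),$$
which is continuous. The defining relation for $x'$ gives (ii). Together with $g(x',u')-g(x,u)=o(1)$, it gives (iii).

For (i), integrate over $u'$ using the variable $\omega$, and substitute $x=x'+s\xi$. Only a fixed bounded set of $\xi$ contributes, and we obtain
$$\rho_s(x')=\iiint\big(H(x',u,\xi,\omega)+o(1)\big)\,\rho(x'+s\xi)\,\mu(\mathrm{d}u|x'+s\xi)\,\psi(\omega)\dd\omega\dd\xi,$$
where $H=|\det A|\,\phi(B(\omega-u)-A\xi)$, with $A,B$ evaluated at $(x',u)$. The functions $H(x',\cdot,\xi,\omega)$ range over a compact subset of $C(\mU)$. By weak continuity of $\mu$, replacing $x'+s\xi$ by $x'$ therefore causes a uniformly small error. Finally, $\int H\dd\xi=1$.
\end{proof}

\section{Derandomization of Stochastic Laws}\label{sec:main}

\subsection{Existence of Approximating Lipschitz Laws}
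The main result is the following.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:main}, for every regular stochastic law $\mu$ there are piecewise affine laws $\alpha_k$ such that
\begin{equation}\label{eq:main}
\lim_{k\to\infty}\norm{P_{\alpha_k}g-P_\mu g}_\infty=0\qquad\text{for every }g\in C_c(\Omega\times\mU).
\end{equation}
If $\mu$ is admissible, they can be chosen so that the graph of $\alpha_k$ over each compact subset of $\Omega$ lies in $\mW$ for all large $k$.
\end{theorem}

The proof first replaces $\mu$ by a mixture of uniform distributions on small input cubes. A rapidly varying phase function then assigns a cube to most states, and a much finer sawtooth sweeps through the assigned cube. The difficulty lies in the transition layers that continuity requires. Small volume is not enough there, since one critical point of the closed loop can make the density unbounded. We will make the layers small on \emph{every fiber} and keep the Jacobian large on \emph{every simplex}. The first lemma provides the phase.

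\begin{lemma}\label{lem:phase}
Let finitely many functions $\Psi\in C_c(\Omega\times\mU\times[0,1])$, finitely many Borel sets $Q\subset\mU$, and $\eta>0$ be given. There is a Lipschitz function $\theta:\mR^n\to[0,1]$ such that, for all these $\Psi$ and $Q$ and all $y$,
$$\left|\int\one_Q(u)\Big(\Psi(x,u,\theta(x))-\int_0^1\Psi(x,u,\tau)\dd\tau\Big)\dd\lambda_y\right|\le\eta .$$
\end{lemma}
\begin{proof}
We may assume that each $\Psi$ has zero mean in $\tau$ and is supported over a chart. Fix a Lipschitz function $\chi_0$ that equals $1$ on $[0,1]^n$ and vanishes outside $[-1,2]^n$. With independent $\omega_q$ uniform on $[0,2]$, put
$$\theta(x)=z\Big(\sum_{q\in\mZ^n}\omega_q\,\chi_0(x/r-q)\Big).$$
At each $x$, one coefficient equals $1$, so $\theta(x)$ is uniform on $[0,1]$. The integral $S(y)$ in the statement thus has expectation zero.

Only finitely many $\omega_q$ affect $S(y)$. Changing one of them alters $\theta$ only on $r(q+[-1,2]^n)$, and these cubes have bounded overlap. By Lemma~\ref{lem:fiber}(i) and (ii), the resulting changes in $S(y)$ are bounded by numbers $c_q$ with $\max_qc_q\le Cr^m$ and $\sum_qc_q\le C$. McDiarmid's inequality \cite{mcdiarmid} gives
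$$\Pr\{|S(y)|>\eta/2\}\le2\exp\Big(-\frac{\eta^2}{2\sum_qc_q^2}\Big)\le2\exp(-c\eta^2r^{-m}),$$
with $c>0$ independent of $y$ and $r$.

For every outcome, $\theta$ is $O(1/r)$-Lipschitz. As $\Phi^{-1}$ is Lipschitz, the first integral in \eqref{eq:chart} shows that $|S(y)-S(y')|\le\eta/2$ whenever $|y-y'|\le r^2$ and $r$ is small. Also, $S$ vanishes outside a fixed compact set, which has an $r^2$-net of $O(r^{-2n})$ points. For small $r$, a union bound over this net and over all $\Psi,Q$ leaves positive probability of success.
\end{proof}

Next, a sawtooth imitates a uniformly distributed input within a chart.

\begin{lemma}\label{lem:saw}
Let $O\times V$ be a chart with projection $\Pi$, let $Q=a+\varepsilon[0,1]^m\subset V\cap\operatorname{int}\mU$, and let $\beta_r(x)=a+\varepsilon z(\Pi x/r)$. For each $g\in C_c(O\times\mU)$,
$$\lim_{r\to0}\norm{P_{\beta_r}g-\varepsilon^{-m}T(\one_Qg)}_\infty=0 .$$
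\end{lemma}
\begin{proof}
After a cutoff in $u$, we may assume that $g$ has compact support in $O\times(V\cap\operatorname{int}\mU)$. Then $G=(g/J)\circ\Theta^{-1}$, extended by zero, is uniformly continuous. Let $\upsilon(y,w)$ be the input component of $\Theta^{-1}(y,w)$. It is bi-Lipschitz in $w$, uniformly in $y$. Through $w=\Pi x$, the closed-loop preimages $x\in O$ of $y$ correspond to the solutions of
\begin{equation}\label{eq:preimage}
\upsilon(y,w)=a+\varepsilon z(w/r).
\end{equation}
Off the creases of the sawtooth, $\mathrm{D}\beta_r=(\varepsilon/r)\Sigma\Pi$ for a diagonal sign matrix $\Sigma$. The absolute closed-loop Jacobian is therefore
$$|\det A|\,|\det(I_m+(\varepsilon/r)\Sigma\Pi E)|=(\varepsilon/r)^mJ\,(1+O(r)).$$
The creases have a null image. For almost every $y$, the change of variables formula gives
$$P_{\beta_r}g(y)=\varepsilon^{-m}\sum_{w\text{ solves }\eqref{eq:preimage}}r^mG(y,w)(1+O(r)).$$

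Consider the $O(r^{-m})$ cubes $R$ of the grid $r\mZ^m$ that meet $\supp G(y,\cdot)$. For small $r$, $\upsilon(y,\cdot)$ is defined on all of them. The right side of \eqref{eq:preimage} restricts to a similarity $b_R:R\to Q$ of ratio $\varepsilon/r$, so $R$ contains at most one solution. If $\upsilon(y,R)\subset Q$, it contains exactly one, because $b_R^{-1}\circ\upsilon(y,\cdot)$ is a contraction of $R$. If $\upsilon(y,R)$ misses $Q$, it contains none. The remaining cubes are mapped within $O(r)$ of $\partial Q$ and have total volume $O(r)$. The sum is hence a Riemann sum that converges, uniformly in $y$, to $\int\one_Q(\upsilon)G\dd w$. By \eqref{eq:chart}, this integral equals $T(\one_Qg)(y)$.
\end{proof}

For the transition layers, we use the standard triangulation with vertex set $r\mZ^n$. Its simplices are the convex hulls of the lattice paths that take one positive step in each coordinate direction. Given values $\zeta_q\in[0,1]^m$ at the vertices $q$, write the derivative of their affine interpolant on a simplex $\sigma$ as $Z_\sigma/r$. The entries of $Z_\sigma$ lie in $[-1,1]$.

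\begin{lemma}\label{lem:jiggle}
There is $c_0=c_0(n,m)>0$ with the following property. Take finitely many simplices $\sigma$ and matrices $E_\sigma\in\mR^{n\times m}$, and prescribe $\zeta_q$ at some vertices. Let $M_\sigma$ be the maximum of $|\det(Z_\sigma E_\sigma)|$ over the values at the free vertices. Then one choice of the free values gives $|\det(Z_\sigma E_\sigma)|\ge c_0M_\sigma$ for all $\sigma$ simultaneously.
\end{lemma}
\begin{proof}
A vertex belongs to $(n+1)!$ simplices. Consider tuples of at most that many polynomials of degree at most $m$, each with maximum modulus $1$ on $[0,1]^m$. Their product is a nonzero polynomial. By compactness, its maximum modulus is at least some $c_1=c_1(n,m)\in(0,1]$. At a maximizer, every factor has modulus at least $c_1$.

Now fix the free vertices one at a time. For each $\sigma$ containing the current vertex $q$, temporarily set its other free vertices to values attaining the current $M_\sigma$. This makes $\det(Z_\sigma E_\sigma)$ a polynomial in $\zeta_q$ of degree at most $m$ and maximum modulus $M_\sigma$. By the first paragraph, $\zeta_q$ can be fixed so that each $M_\sigma$ retains at least the fraction $c_1$ of its value. A simplex is affected at most $n+1$ times, so $c_0=c_1^{n+1}$ works.
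\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $\eta>0$, a compact $\mK\subset\Omega$, and finitely many continuous weights $g$ supported in $\mK\times\mU$, with $|g|\le1$. Take a compact neighborhood $\mK'\subset\Omega$ of $\mK$ and a cutoff $0\le\chi\le1$ in $C_c(\operatorname{int}\mK')$ that equals $1$ near $\mK$. Cover $\mK'\times\mU$ by finitely many charts, and let $c_*>0$ be a lower bound for $|\det(\Pi E)|$ on all of them.

By compactness, there is $\delta>0$ with the following property. Suppose that $(x,u)\in\mK'\times\mU$ and $Z\in[-1,1]^{m\times n}$ satisfy $|\det(ZE(x,u))|\ge c_0c_*$. If $A',B',Z'$ are within $\delta$ of $A(x,u),B(x,u),Z$, and $t\ge1/\delta$, then
\begin{equation}\label{eq:det}
|\det(A'+tB'Z')|=t^m|\det A'|\,\big|\det(t^{-1}I_m+Z'A'^{-1}B')\big|\ge\delta t^m .
\end{equation}
The remaining parameters are chosen in the order $s,\varepsilon,b,\theta,r$.

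\emph{Step 1: Reduction to a mixture of cubes.}
Apply Lemma~\ref{lem:smooth} with $\rho=\chi$, and put $p=(\nu_s+(1-\chi)\psi)/(\rho_s+1-\chi)$. The denominator tends to $1$ uniformly, so $p$ is a continuous conditional density for small $s$. By regularity, $P_\mu\chi$ is bounded and $P_\mu g$ is uniformly continuous. Parts (ii) and (iii) of the lemma then give $\norm{T(gp)-P_\mu g}_\infty\le\eta$ for small $s$.

Consider the cubes $Q$ of the grid $\varepsilon\mZ^m$ that lie in $\operatorname{int}\mU$. Give them weights proportional to $\int_Qp(x,u)\dd u$, and split each weight by a fine partition of unity on $\mK'$. For small $\varepsilon$, this produces continuous weights $w_1,\dots,w_N\ge0$ with sum $1$ on $\mK'$, and possibly repeated cubes $Q_j=a_j+\varepsilon[0,1]^m$. Each $\supp w_j\times Q_j$ lies in one of our charts, whose projection we call $\Pi_j$.

As $\varepsilon\to0$, the density $\varepsilon^{-m}\sum_jw_j\one_{Q_j}$ approaches $p$ uniformly on the interiors of the cubes, and the uncovered part of $\mU$ has vanishing volume. By Lemma~\ref{lem:fiber}(i), we may therefore assume that
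\begin{equation}\label{eq:step1}
\Big\|\varepsilon^{-m}\sum_jT(\one_{Q_j}gw_j)-P_\mu g\Big\|_\infty\le2\eta .
\end{equation}
We also take $\varepsilon$ so small that $A$ and $B$ vary by at most $\delta$ between points of $\mK'\times\mU$ at distance at most $2\sqrt m\,\varepsilon$.

\emph{Step 2: Assignment of cubes to states.}
Let $[t]=\min\{1,\max\{0,t\}\}$. On $\mK'\times[0,1]$, define
$$D_j(x,\tau)=\min\Big\{\tau-\sum_{i<j}w_i(x),\ \sum_{i\le j}w_i(x)-\tau\Big\}.$$
The sets $\{D_j>0\}$ are disjoint, and $w_j>0$ on the $j$th one. For $b>0$, the integral of $[D_j/b-3]$ over $\tau$ lies between $w_j-8b$ and $w_j$. Take $b$ small, and apply Lemma~\ref{lem:phase} to the functions $g\,[D_j/b-3]$ and $\chi\,(1-\sum_j[D_j/b-3])$ and the sets $Q_j$ and $\mU$. With the resulting phase $\theta$, put
$$d_j(x)=D_j(x,\theta(x)),\qquad e_j=[d_j/b-3],\qquad e_0=1-\sum_{j\ge1}e_j\ge0 .$$
By Lemma~\ref{lem:fiber}(i), we can choose $b$ and then $\theta$ so that
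\begin{equation}\label{eq:step2}
\sum_{j\ge1}\sup_y\big|T(\one_{Q_j}g(e_j-w_j))\big|\le\eta\varepsilon^m,\qquad \sup_yT(\chi e_0)\le\eta\varepsilon^m .
\end{equation}
Define a continuous base input on $\mK'$ by
$$a(x)=\sum_j\Big([d_j/b]+\Big(1-\sum_i[d_i/b]\Big)w_j\Big)a_j .$$
It is a convex combination of those $a_j$ with $w_j(x)>0$, and it equals $a_j$ where $d_j\ge b$.

\emph{Step 3: The deterministic law.}
Consider the simplices that meet $\mK$. Take $r$ so small that they lie in $\{\chi=1\}$ and every $d_j$ oscillates by less than $b$ on each of them. At their vertices, prescribe $\zeta_q=z(\Pi_jq/r)$ whenever $d_j(q)\ge2b$. For each $\sigma$, choose a vertex $q_\sigma$ and put $E_\sigma=E(q_\sigma,a(q_\sigma))$.

We claim that $M_\sigma\ge c_*$. If $\sigma$ has a vertex prescribed by $j$, then $d_j>b$ on $\sigma$. Thus $a=a_j$ there, and no other index prescribes a vertex of $\sigma$. Completing the values by the same sawtooth gives $Z_\sigma=\Sigma\Pi_j$, which proves the claim. If no vertex is prescribed, use the sawtooth of any of our charts that contains $(q_\sigma,a(q_\sigma))$.

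Choose the free values by Lemma~\ref{lem:jiggle}, and set $\alpha(q)=a(q)+\varepsilon\zeta_q\in\mU$. Give all other lattice points a fixed value in $\mU$, and interpolate affinely. Write $F(x)=f(x,\alpha(x))$.

Since $a$ is uniformly continuous, $\mathrm{D}\alpha=(\varepsilon/r)(Z_\sigma+o(1))$ as $r\to0$, uniformly over the simplices meeting $\mK$. Also, the graph of $\alpha$ over $\sigma$ stays within $2\sqrt m\,\varepsilon$ of $(q_\sigma,a(q_\sigma))$. For $x,x'\in\sigma$,
$$F(x)-F(x')=(A'+B'\mathrm{D}\alpha)(x-x'),$$
where $A',B'$ are averages of $A,B$ along the segment of the graph. Applying \eqref{eq:det} to these averages and to the pointwise derivatives gives, for small $r$,
\begin{equation}\label{eq:jac}
F\text{ is injective on }\sigma,\qquad|\det\mathrm{D}F|\ge\delta(\varepsilon/r)^m\text{ on }\operatorname{int}\sigma .
\end{equation}

\emph{Step 4: The estimate.}
Let $j\ge1$. Every simplex meeting $\mK\cap\supp e_j$ has all its vertices prescribed by $j$. Since the sawtooth is affine on lattice cubes, $\alpha(x)=a_j+\varepsilon z(\Pi_jx/r)$ on that simplex. Lemma~\ref{lem:saw} gives
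\begin{equation}\label{eq:bulk}
\lim_{r\to0}\norm{P_\alpha(ge_j)-\varepsilon^{-m}T(\one_{Q_j}ge_j)}_\infty=0 .
\end{equation}
By \eqref{eq:jac}, a point $y$ has at most one preimage $x_\sigma$ in each $\sigma\cap\mK$. For almost every $y$,
$$|P_\alpha(ge_0)(y)|\le\delta^{-1}\varepsilon^{-m}\sum_\sigma r^me_0(x_\sigma),$$
where the sum is over the simplices containing such a preimage. As $y\in f(x_\sigma,\mU)$, Lemma~\ref{lem:fiber}(iii) and the uniform continuity of $e_0$ yield
$$r^me_0(x_\sigma)\le C\int_{\mB(x_\sigma,r)\times\mU}\chi\,(e_0+o(1))\dd\lambda_y .$$
These balls have bounded overlap, because there is at most one per simplex. By \eqref{eq:step2},
$$\limsup_{r\to0}\norm{P_\alpha(ge_0)}_\infty\le C'\eta/\delta,$$
where $C'$ and $\delta$ do not depend on $\eta$. Together with \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:bulk}, this gives $\norm{P_\alpha g-P_\mu g}_\infty\le(4+C'/\delta)\eta$ for small $r$.

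\emph{Step 5: Admissibility and passage to a sequence.}
For $x\in\mK$, the input $\alpha(x)$ is a convex combination of points $u\in Q_j$, where $w_j(q)>0$ at some vertex $q$ of a simplex containing $x$. Since $\chi(q)=1$, the function $\nu_s(q,\cdot)$ is not identically zero on $Q_j$. Each such $(x,u)$ is therefore within $O(s+\varepsilon+r)$ of $\supp(\chi\mu)$. If $\mu$ is admissible, this support is a compact subset of $\mW$. For small $s,\varepsilon,r$, convexity of the sections then gives $(x,\alpha(x))\in\mW$.

Finally, exhaust $\Omega$ by compact sets $\mK_i\subset\operatorname{int}\mK_{i+1}$. List cutoffs $\chi_i\ge\one_{\mK_i}$ together with countable dense sets of continuous weights supported in $\mK_i\times\mU$. Let $\alpha_k$ achieve error $1/k$ on the first $k$ functions of the list, with $\mK\supset\mK_k$. For $g,g'$ supported in $\mK_i\times\mU$, we have $|P_{\alpha_k}(g-g')|\le\norm{g-g'}_\infty P_{\alpha_k}\chi_i$, and likewise for $\mu$. This extends the convergence to every $g$.
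\end{proof}

\subsection{Multi-Step Prediction}
For $g\in C_c(\Omega\times\mU)$ and a function $h$ of the state, write $L_\mu^gh=P_\mu(gh)$. A product of $N$ such operators gives the density of $x_N$ when each path is weighted by $h(x_0)\prod_{t<N}g_t(x_t,u_t)$. The same memoryless laws reproduce all these densities.

\begin{corollary}\label{cor:multi}
In Theorem~\ref{th:main}, $L_{\alpha_k}^{g_{N-1}}\cdots L_{\alpha_k}^{g_0}h\to L_\mu^{g_{N-1}}\cdots L_\mu^{g_0}h$ in $\norm{\cdot}_\infty$ for all $h\in C_c(\mR^n)$ and $g_0,\dots,g_{N-1}\in C_c(\Omega\times\mU)$.
\end{corollary}
\begin{proof}
If $\norm{h_k-h}_\infty\to0$ and $h$ is continuous, then
$$\norm{L_{\alpha_k}^gh_k-L_\mu^gh}_\infty\le\norm{h_k-h}_\infty\norm{P_{\alpha_k}|g|}_\infty+\norm{P_{\alpha_k}(gh)-P_\mu(gh)}_\infty\to0 .$$
The limit $L_\mu^gh$ is continuous by regularity, so induction applies.
\end{proof}

\subsection{Examples}
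The system $x^+=0.95x-0.2x^3+u$ of \cite{morris}, with $\mU=[-1,1]$, satisfies Assumption~\ref{as:main} on $\Omega=(-1.25,1.25)$. By Lemma~\ref{lem:saw}, the laws $2z(kx)-1$ derandomize the uniform input. The following observations show the limits of Theorem~\ref{th:main}.

\emph{Piecewise constant laws do not suffice.} Take $x^+=x+u$, $\mU=[-1,1]$, and a cutoff $\chi$ equal to $1$ on $[-2,2]$. Under a piecewise constant law, the image density of $\chi$ is integer-valued on $[-1,1]$. Under $w\delta_1+(1-w)\delta_{-1}$, it is $w(y-1)+1-w(y+1)$, which can equal $1/2$ on an interval.

\emph{The rank condition on $B$ cannot be dropped.} Take $x^+=x+d(u)$, with $d$ smooth and zero on $[-1/2,1/2]$, and $\mu=(\delta_{-1}+\delta_1)/2$. If continuous laws satisfied \eqref{eq:main}, they would eventually take values near both $\pm1$ on $[0,1]$. Then $|\alpha_k|<1/4$ on a subinterval, where the closed loop is the identity. Let $g\ge0$ equal $1$ on $[0,1]\times[-1/4,1/4]$ and vanish at $u=\pm1$. Then $P_{\alpha_k}g\ge1$ on that subinterval, whereas $P_\mu g=0$.

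\emph{The Koopman operators converge only weakly in general.} Since $(K_{\alpha_k}h)^2=K_{\alpha_k}(h^2)$, equation \eqref{eq:main} gives, for continuous $h$ and $0\le\chi\in C_c(\Omega)$,
$$\int\chi\,(K_{\alpha_k}h-K_\mu h)^2\dd x\to\int\chi\,\big(K_\mu(h^2)-(K_\mu h)^2\big)\dd x .$$
The limit is an integrated conditional variance. This is why we use densities as certificates below.

\section{Infinite-Horizon Control with Deterministic Lipschitz Laws}\label{sec:control}

\subsection{Convexity of Lyapunov Densities}
Let $\mD\subset\Omega$ be a compact region that the state must leave, and let $\tau$ be the first exit time. For stabilization, $\mD$ is an invariant state region with a neighborhood of the origin removed. Fix a continuous initial density $\rho_0\ge0$, continuous stage costs $\ell_1,\dots,\ell_I\ge0$, and budgets $c_1,\dots,c_I$. The kernel sum-of-squares costs proposed in \cite{morris} are included. The costs of a policy are
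$$\mathcal J_i=\int_\mD\rho_0(x)\,\mathbb{E}_x\sum_{t<\tau}\ell_i(x_t,u_t)\dd x .$$

\begin{definition}
A function $0\le\rho\in C_c(\Omega)$ \emph{certifies} a stochastic law $\mu$ if $\supp(\rho\mu)\subset\mW$, $\int\ell_i\dd(\rho\mu)<c_i$ for all $i$, and some $h\in C_c(\mR^n)$ satisfies
$$P_\mu\rho\le h\ \text{ as measures},\qquad h+\rho_0<\rho\ \text{ on }\mD .$$
\end{definition}

This is a strict form of the Lyapunov density condition \cite{rantzer,vaidya,karabacak}. By compactness, $h\le\gamma\rho$ on $\mD$ for some $\gamma<1$, and $\one_\mD\le C\rho$. Induction on $t$ and on the partial sums gives
\begin{equation}\label{eq:sound}
(\one_\mD P_\mu)^t\one_\mD\le C\gamma^t\rho,\qquad\sum_{t\ge0}(\one_\mD P_\mu)^t(\one_\mD\rho_0)\le\rho .
\end{equation}
Thus almost every state exits, the exit time has an exponential tail, and $\mathcal J_i<c_i$. The function $\rho$ also bounds the cumulative occupation density pointwise.

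For deterministic laws, the certificate is a nonconvex condition on $(\rho,\alpha)$. The following problem is linear.

\begin{problem}\label{prob:lp}
Find $0\le\nu\in C_c(\mW)$ such that
$$T\nu+\rho_0<\int_\mU\nu\dd u\ \text{ on }\mD,\qquad\iint\ell_i\,\nu\dd x\dd u<c_i\quad(i=1,\dots,I).$$
\end{problem}

\begin{theorem}\label{th:convex}
Under Assumption~\ref{as:main}, the following are equivalent for $0\le\rho\in C_c(\Omega)$:
(i) $\rho$ certifies some stochastic law, not necessarily regular;
(ii) $\rho=\int_\mU\nu\dd u$ for a solution $\nu$ of Problem~\ref{prob:lp};
(iii) $\rho$ certifies some piecewise affine law.
In particular, the functions that certify some Lipschitz deterministic law form a convex set.
\end{theorem}
\begin{proof}
Clearly (iii) implies (i). Assume (i), take $\nu_s$ and $\rho_s$ from Lemma~\ref{lem:smooth}, and set
$$\nu=\min\{1,\rho/\rho_s\}\,\nu_s+(\rho-\rho_s)_+\,p_0 .$$
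The first term is taken as zero where $\rho_s=0$. It is continuous because $\nu_s$ vanishes there. The marginal of $\nu$ is $\rho$, and $\nu\in C_c(\mW)$ for small $s$. Moreover, $T\nu\le\phi_s*h+o(1)\le h+o(1)$ uniformly. Integrating Lemma~\ref{lem:smooth}(iii) gives $\iint\ell_i\nu\le\int\ell_i\dd(\rho\mu)+o(1)$. The strict inequalities persist, which proves (ii).

Assume (ii). For $s>0$, the law $\mu$ with density $p=(\nu+sp_0)/(\rho+s)$ is regular and admissible, and $\rho p\le\nu+sp_0\one_{\supp\rho}$. Hence $\rho$ certifies $\mu$ for small $s$, with $h=T(\rho p)$. Apply Theorem~\ref{th:main} to the weights $\rho$ and $\ell_i\rho$. Their images are all supported in the compact set $f(\supp\rho\times\mU)$. Thus $P_{\alpha_k}\rho\le h+o(1)\chi$ for a fixed cutoff $\chi$. The costs converge, since they are the total masses of $P_{\alpha_k}(\ell_i\rho)$. For large $k$, the graph of $\alpha_k$ over $\supp\rho$ lies in $\mW$, and $\rho$ certifies $\alpha_k$.
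\end{proof}

The function $\rho$ is the same in all three statements. Any further convex constraint on it, such as a pointwise cap on occupation, can therefore be added without creating a gap.

\subsection{Optimal Control and Stabilization}
We next compare with arbitrary measurable policies that keep $(x_t,u_t)\in\mW$ before exit. They may be randomized, time-varying, and history-dependent.

\begin{theorem}\label{th:complete}
Under Assumption~\ref{as:main}, suppose that every $x\in\mD$ can be steered out of $\mD$ along a finite trajectory in $\mW$. If some policy exits almost surely and has $\mathcal J_i<c_i$ for all $i$, then Problem~\ref{prob:lp} is feasible. Consequently, a piecewise affine law meets the same budgets and satisfies \eqref{eq:sound}.
\end{theorem}
\begin{proof}
First consider one cost $\ell$. Let $V(x)$ be the infimum of $\sum_{t<N}\ell(x_t,u_t)$ over finite trajectories from $x$ with $(x_t,u_t)\in\mW$ for $t<N$ and $x_N\notin\mD$. These conditions are open, so $V$ is upper semicontinuous and hence bounded on $\mD$. Given $\eta>0$, choose a continuous $v\ge0$ on $\mR^n$ with $v>V$ on $\mD$ and $\int_\mD v\rho_0\le\int_\mD V\rho_0+\eta$.

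Each $x\in\mD$ has such a trajectory of cost less than $v(x)$. These properties persist under small changes of the initial state and the inputs. By compactness, there are finitely many open sets $O_j$ covering $\mD$, horizons $N_j$, and continuous input densities $\psi_{j,t}$ with the following property. Every trajectory from $x_0\in O_j$ with $u_t\in\supp\psi_{j,t}$ stays in $\mW$ for $t<N_j$, ends outside $\mD$, and costs less than $v(x_0)$.

Take $0\le w_j\in C_c(O_j)$ whose sum is at most $1$ and equals $1$ on $\mD$. For $s>0$, define
$$h_{j,0}=w_j(\rho_0+s),\qquad h_{j,t+1}=T(h_{j,t}\psi_{j,t}),\qquad\nu=\sum_j\sum_{t<N_j}h_{j,t}\psi_{j,t}\in C_c(\mW).$$
Telescoping gives $\int_\mU\nu\dd u-T\nu=\sum_j(h_{j,0}-h_{j,N_j})$, which equals $\rho_0+s$ on $\mD$. If $s$ is small and the supports of the $w_j$ are close enough to $\mD$, then
\begin{equation}\label{eq:value}
\iint\ell\nu\le\int v\,(\rho_0+s)\sum_jw_j\le\int_\mD V\rho_0+2\eta .
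\end{equation}

Now let $\mathcal C\subset\mR^I$ be the set of budgets for which Problem~\ref{prob:lp} is feasible. It is nonempty, open, convex, and closed under increasing the coordinates. If $c\notin\mathcal C$, separation gives a nonzero vector $a\ge0$ with $a\cdot c\le\inf_{c'\in\mathcal C}a\cdot c'$. Apply \eqref{eq:value} to $\ell=\sum_ia_i\ell_i$. Every exiting path costs at least $V(x_0)$, so the given policy satisfies
$$a\cdot c\le\int_\mD V\rho_0\le a\cdot\mathcal J<a\cdot c,$$
a contradiction. The last assertion follows from Theorem~\ref{th:convex}.
\end{proof}

As an application, we obtain a discrete-time relative of Rifford's almost global stabilization theorem for continuous-time driftless systems \cite{rifford}.

\begin{corollary}\label{cor:stab}
Let $\mX$ be compact with $f(\mX\times\mU)\subset\mX$, let $(0,0)$ be an equilibrium in the interior of $\mX\times\mU$, and let $f$ be $C^1$ near $\mX\times\mU$. Suppose that Assumption~\ref{as:main} holds with $\Omega\supset\mX\setminus\{0\}$, that the linearization at the origin is stabilizable, and that every state of $\mX$ can be steered arbitrarily close to the origin. Then some Lipschitz law makes the origin locally exponentially stable and attractive from almost every state of $\mX$.
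\end{corollary}
\begin{proof}
Choose a stabilizing gain $G$ for the linearization and a quadratic Lyapunov function $v$ for it. For small $c,\delta>0$, there is $\gamma<1$ such that $v(x)\le2c$ and $|u-Gx|\le\delta|x|$ imply $(x,u)\in\mX\times\mU$ and $v(f(x,u))\le\gamma v(x)$. Remove the origin from $\Omega$. Let $\mW$ impose $|u-Gx|<\delta|x|$ where $v(x)\le2c$, and no constraint elsewhere. Put $\mD=\mX\cap\{v\ge c\}$.

Every state of $\mD$ exits along a trajectory in $\mW$: steer it into $\{v\le2c\}$ and then apply $Gx$. By \eqref{eq:value}, Problem~\ref{prob:lp} is feasible for a large budget, and Theorem~\ref{th:convex} gives a certified law $\alpha$. Use $\alpha$ on $\{v\ge2c\}$, $Gx$ on $\{v\le c\}$, and a Lipschitz convex combination of them in between. By \eqref{eq:sound}, almost every trajectory enters $\{v\le2c\}$, where $v$ decays geometrically.
\end{proof}

The steering hypothesis holds whenever Problem~1 of \cite{morris} is solvable with a positive definite decay function, since some input then achieves the descent at every state. Under the other hypotheses of the corollary, its law can replace the mean used there.

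\subsection{Stationary Kernel Mean Embeddings}
For a recurrent loop, errors are not damped by a factor $\gamma^t$. Uniform approximation still controls them, because their slow exponential accumulation is dominated by a large deviation rate.

\begin{theorem}\label{th:ergodic}
Under Assumption~\ref{as:main}, let $\mX\subset\Omega$ be compact with $f(\mX\times\mU)\subset\operatorname{int}\mX$. Let $\mu$ be regular, and suppose that for some probability density $\rho_*$,
\begin{equation}\label{eq:mixing}
\Big\|P_\mu^th-\rho_*\int h\Big\|_\infty\to0\quad\text{for every }h\in C(\mR^n)\text{ vanishing outside }\mX .
\end{equation}
Let $\kappa$ be a continuous positive semidefinite kernel on $\mX\times\mU$, with RKHS $\mathcal H_\kappa$ and canonical features $\kappa_{(x,u)}$, and let $\eta>0$. For all large $k$, the trajectories under the law $\alpha_k$ of Theorem~\ref{th:main} satisfy
$$\limsup_{t\to\infty}\Big\|\frac1t\sum_{i<t}\kappa_{(x_i,u_i)}-\int\kappa_{(x,u)}\dd(\rho_*\mu)\Big\|_{\mathcal H_\kappa}\le\eta\qquad\text{for almost every }x_0\in\mX .$$
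\end{theorem}
\begin{proof}
The unit ball of $\mathcal H_\kappa$ is symmetric and precompact in $C(\mX\times\mU)$. After taking a finite net, centering and rescaling, it suffices to prove $\limsup_tS_t/t\le\eta$ almost everywhere, where $S_t=\sum_{i<t}g(x_i,u_i)$, $g$ is continuous, $|g|\le1$, and $\int g\dd(\rho_*\mu)=0$. All weights on $\mX\times\mU$ are extended to $C_c(\Omega\times\mU)$.

Write $P=P_\mu$ and $L^g=L_\mu^g$. They act on the Banach space of continuous functions vanishing outside $\mX$. By uniform boundedness, $M=\sup_t\norm{P^t}<\infty$. Choose $0\le\chi\le1$ in this space, equal to $1$ on $f(\mX\times\mU)$. Under $\mu$, starting from $\chi$, the density of $x_N$ weighted by $S_N^2$ is
$$R_N=\sum_{i<N}P^{N-1-i}L^{g^2}P^i\chi+2\sum_{i<j<N}P^{N-1-j}L^gP^{j-1-i}L^gP^i\chi .$$
Its terms are uniformly bounded. As $i\to\infty$, $L^gP^i\chi$ tends to a multiple of $L^g\rho_*$, which has integral zero. By \eqref{eq:mixing}, the terms of the second sum tend to zero when $i$ and $j-i$ both grow. Hence $\norm{R_N}_\infty=o(N^2)$.

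Put $C=eM+2$, and choose $\beta>0$ with $Ce^{-\beta\eta}<1$. For $|s|\le1$, we have $e^{\beta s}\le e+\beta^2e^\beta s^2$. With the weight $w=e^{\beta g/N}$, this gives
$$(L_\mu^w)^N\chi\le eP^N\chi+\beta^2e^\beta N^{-2}R_N\le C-1$$
for some large $N$, which we fix. By Corollary~\ref{cor:multi}, $(L_{\alpha_k}^w)^N\chi\le C$ for all large $k$. The left side is supported in $f(\mX\times\mU)$, so it is at most $C\chi$. Iterating $l$ times and integrating yields
$$\int\chi\,e^{\beta S_{lN}/N}\dd x_0\le C^l\int\chi,\qquad\text{hence}\qquad\int_{\{S_{lN}>\eta lN\}}\chi\dd x_0\le(Ce^{-\beta\eta})^l\int\chi .$$
The Borel--Cantelli lemma and $|g|\le1$ prove the claim for almost every point of $f(\mX\times\mU)$. For large $k$, $P_{\alpha_k}\one_\mX$ has a bounded density, so null sets have null preimages in $\mX$. The claim therefore holds almost everywhere in $\mX$.
\end{proof}

\subsection{Examples}
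Condition \eqref{eq:mixing} holds if the chain converges in distribution to one limit from every initial state and some multi-step transition law has a jointly continuous density. Indeed, that density turns weak convergence into uniform convergence. For instance, take a controllable linear plant with $A$ invertible and Schur stable, $B$ of full column rank, and independent inputs with a common density in $C_c(\operatorname{int}\mU)$. Let $\mX$ be a large Lyapunov ellipsoid. Even with a single input, a memoryless Lipschitz feedback then reproduces the stationary state--input embedding of the noise-driven plant, to any accuracy, along almost every trajectory.

The null set in Corollary~\ref{cor:stab} cannot be removed. In polar coordinates $(r,\vartheta)$ on the annulus $1/2\le r\le2$, take
$$r^+=(1+r)/2,\qquad\vartheta^+=\vartheta+u,\qquad|u|\le1,$$
with the equilibrium $(1,0)$ as the origin. All hypotheses hold. Every continuous closed loop is homotopic to the identity of the annulus, so no iterate maps the annulus into a small disk. Hence no continuous law makes the equilibrium asymptotically stable with the whole annulus as its basin.

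\section{Conclusions and Open Problems}
For $C^1$ systems with invertible $\mathrm{D}_xf$, full column rank $\mathrm{D}_uf$, and a convex body of inputs, Lipschitz deterministic feedback reproduces the density evolution of every regular stochastic law to any uniform accuracy. On compact regions, the stochastic relaxation of \cite{morris} thereby becomes an exact convex description of the strict density certificates of Lipschitz controllers. Under the stated reachability and mixing hypotheses, it also predicts their achievable costs and long-run statistics.

Three questions remain. The laws oscillate rapidly, and we have not estimated the gain required for a given accuracy, which matters under measurement noise. Their closed loops have folds, and smoothing a fold creates critical points, so the proof does not give \eqref{eq:main} for $C^1$ laws. Lastly, the construction uses $f$ and its first derivatives. A finite-sample version would have to quantify the $C^1$ accuracy required of a learned Koopman model.

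\end{document}
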